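\documentclass[onecolumn]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\trap}{\mathcal{T}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\bn}{\bar n}

\begin{document}

\title{Resonant Herding in the Time Horizon Minority Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We obtain rigorous results for the Time Horizon Minority Game with $N$ agents, two random strategies per agent, $P=2^m$ histories and horizon $\tau=2P\lambda-d$. For real histories, fixed $d\ge1$ and $1\ll m\ll N$, the game has an explicit trap in which the volatility satisfies $\sigma/N\to4^{-d}\binom{2d}{d}$. If $\delta N$ coin-tossing traders are added, with $0<\delta<1/(2d)$, then for fixed $\lambda$ and any bounded $\alpha=P/N$ the trap is reached almost surely from every initial state. Without these traders, and for $N\ge C_0P^2$, it is reached from zero scores with probability tending to one as $\lambda\to\infty$. By contrast, at fixed $\alpha$, we have $\sigma=o(N)$ when $\tau=O(P)$ lies at distance of order $P$ from the multiples of $2P$, and $\sigma=O(\sqrt N)$ at every horizon when histories are random. The results hold for a typical fixed realization of the quenched disorder.
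\end{abstract}

\section{Introduction}

A central question about populations of adaptive agents is how large their collective fluctuations can become. In the Minority Game (MG) of Challet and Zhang \cite{challet}, the accepted picture is that the volatility $\sigma$ is of order $\sqrt N$ when the number of agents $N$ grows in proportion to the number of histories $P=2^m$. The prefactor depends on $\alpha=P/N$ \cite{savit,spin}. Cavagna proposed that real histories can be replaced by random ones without changing $\sigma$ \cite{cavagna}, and corrections to this were found later \cite{memory,ho}.

Hart, Jefferies and Johnson \cite{hjj} introduced the Time Horizon Minority Game (THMG), in which only the last $\tau$ outcomes count towards the scores. Their simulations at small $m$ showed a volatility that is nearly periodic in $\tau$. At its peaks, $\tau=2P\lambda-1$, the game falls into a deterministic cycle. They explained why such a cycle perpetuates itself, and wrote the game as a Markov chain with $2^{m+\tau}$ states. That chain has been used for small systems \cite{satinover}, whereas the large-$N$ analysis of Ref.~\cite{finite} replaces the window by exponential damping and uses random histories. Eulerian circuits of the de Bruijn graph are known to organize the crowded MG \cite{jhj,ww}. For the basic MG with a complete population of strategy pairs, Acosta et al.\ \cite{acosta} proved strict anti-persistence and computed the mean attendance at a single step. As far as we know, there has been no proof that the cycles of Ref.~\cite{hjj} are attracting, or that their peaks survive in the thermodynamic limit.

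In this paper we show that each peak belongs to a family of herding states, one for each horizon $\tau=2P\lambda-d$ with $d\ge1$ fixed. For $1\ll m\ll N$ these states have
\begin{equation}
\frac{\sigma}{N}\longrightarrow c_d:=4^{-d}\binom{2d}{d}
=\frac12,\ \frac38,\ \frac5{16},\ \frac{35}{128},\ \dots \label{cd}
\end{equation}
The limit depends on neither $\lambda$ nor $\alpha$. Our main theorem says that, for fixed $\lambda$ and $d$, any sufficiently small positive fraction of noise traders makes this the only long-run behavior, at every $\alpha$. Thus the $\sqrt N$ scaling fails at these horizons, although it holds for the same agents fed random histories. For the game without noise traders we prove attraction when $N\ge C_0P^2$, the scores start at zero and the horizon is long. Section 2 estimates the attendance at one timestep. Section 3 describes the THMG as a walk and identifies a monotone quantity. Section 4 states and proves the results. Section 5 concludes and lists what remains open.

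\section{The Minority Game (MG) at a single timestep}

A history is a word $\mu\in V=\{+,-\}^m$, where $\pm$ stands for $\pm1$. Each of an odd number $N$ of agents holds two strategies $a_i,a_i'\in\{\pm1\}^V$. All strategies are independent and uniform, and together they form the quenched disorder. The abbreviation `whp' means with probability tending to one over the disorder.

A strategy gains a point when it predicts the outcome and loses one otherwise. Its score is therefore $a\cdot x$, where the \emph{imbalance} $x(\mu)$ is the sum of the recorded outcomes that followed $\mu$. Each agent follows her higher-scoring strategy, and tosses a fair coin if the scores are equal. The attendance $A_t$ is the sum of the $N$ actions. We also allow an even number $R\ge0$ of noise traders \cite{noise}, whose actions are independent fair signs with sum $\zeta_t$. The outcome is
\begin{equation}
b_t=-\sgn(A_t+\zeta_t).
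\end{equation}
The game of Ref.~\cite{hjj} has $R=0$. The volatility $\sigma$ is the long-time standard deviation of $A_t$ along one run.

As in Ref.~\cite{hjj}, an agent is \emph{undecided} if her action depends on her coin. Let $A_D(x,\mu)$, $A_{\min}(x,\mu)$ and $A_{\max}(x,\mu)$ be the attendance with the undecided agents counted as $0$, $-1$ and $+1$ respectively. By the strong law for martingales, these agents add at most $N$ to the time average of $A_t^2$ and nothing to that of $A_t$. Call an outcome \emph{possible} if it has positive probability, and a step \emph{free} if both outcomes are possible. Clearly
\begin{equation}
bA_D<R\quad\Longrightarrow\quad b\text{ is possible}. \label{poss}
\end{equation}

Put $\xi_i=(a_i-a_i')/2$, and let $\|x\|_0$ be the number of nonzero entries of $x$. If $\xi_i(\mu)=0$, the action of agent $i$ at $\mu$ does not depend on $x$ and has disorder average zero. Otherwise it is the sign of $\xi_i(\mu)\,\xi_i\cdot x$, with a coin toss at zero. Fix $x\in\mathbb Z^V$ and $\mu$, and put $p=x(\mu)$ and $Y=\sum_{\nu\ne\mu}x(\nu)\xi_1(\nu)$. Averaging over the disorder gives
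\begin{align}
p\ge1:&\quad \E A_D=\tfrac N2\Pr(-p<Y\le p),
&&\E A_{\min}=\tfrac N2\Pr(|Y|<p), \label{mean}\\
p=0:&\quad \E A_D=0,
&&\E A_{\max}=-\E A_{\min}=\tfrac N2\Pr(Y=0). \label{mean0}
\end{align}
The case $p\le-1$ is symmetric. By Hoeffding's inequality, each of the three attendances satisfies
\begin{equation}
\Pr(|A-\E A|>\eta N)\le2e^{-\eta^2N/2}. \label{hoef}
\end{equation}
For $x\ne0$ we will use the bounds
\begin{equation}
\Pr(|Y|<|p|)\ge\frac{|p|}{\|x\|_1},\qquad
\Pr(Y=0)\ge\frac{c}{\|x\|_2},\qquad
\max_y\Pr(Y=y)\le\|x\|_0^{-1/2}. \label{Y}
\end{equation}
To see the first, note that $Y=Z-Z'$ with $Z,Z'$ independent and identically distributed on $\|x\|_1-|p|+1$ values spaced one apart. Divide these into at most $\|x\|_1/|p|$ blocks of at most $|p|$ consecutive values, and apply Cauchy--Schwarz to the event that $Z,Z'$ share a block. The second follows from Chebyshev's inequality for $Z$ and Cauchy--Schwarz. The third follows from the theorem of Erd\H os \cite{erdos} that a sum of $2k$ fair signs with nonzero weights has no atom larger than $4^{-k}\binom{2k}k\le(k+1)^{-1/2}$. The same bound holds for $\xi_1\cdot x$.

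Two consequences will be needed. In general
\begin{equation}
|\E A_D|\le N\,|x(\mu)|\,\|x\|_0^{-1/2}. \label{small}
\end{equation}
If $x$ has exactly $d$ nonzero entries, all $\pm1$ and one of them at $\mu$, then $Y+d-1$ is binomial and
\begin{equation}
\E A_D=x(\mu)\,c_dN. \label{binom}
\end{equation}
This one-step formula, and the positivity of the margin in Eq.~(\ref{mean}) for such $x$, are essentially those of Ref.~\cite{acosta}.

The dynamics chooses $x$ in a way that depends on the disorder, so we also need estimates that are uniform in $x$.

\begin{lemma}\label{dis}
Fix $\alpha,\Lambda,\eta,\gamma>0$ and let $m\to\infty$ with $P\le\alpha N$. There are integers $s\ge4/\gamma$ and $k$, depending only on $\alpha,\Lambda,\gamma$, such that whp the following hold for all $x\in\mathbb Z^V$. In (ii)--(iv) we assume $\|x\|_1\le\Lambda P$.
\begin{enumerate}
\item[(i)] $\sum_\mu A_D(x,\mu)^2\le CN(N+P)$, with $C$ absolute.
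\item[(ii)] If $\|x\|_0\le\sqrt P$, the three attendances are within $o(N)$ of their means at every $\mu$.
\item[(iii)] If $|x(\mu)|\ge\eta\|x\|_1>0$, then $A_{\min}$ and $A_{\max}$ both have the sign of $x(\mu)$.
\item[(iv)] If $\|x\|_0\ge k$, there is a set of at most $\gamma s$ histories outside which $|A_D(x',\mu)|\le\gamma N$ for all $x'$ with $\|x'-x\|_1\le2s$.
\end{enumerate}
\end{lemma}

\begin{proof}
An $N\times P$ matrix of independent fair signs has operator norm $O(\sqrt N+\sqrt P)$ whp \cite{vershynin}. The vector $A_D(x,\cdot)$ equals $\sum_i[\rho_ia_i+(1-\rho_i)a_i']$ with $\rho_i\in[0,1]$, which gives (i). For (ii), use Eq.~(\ref{hoef}) and a union bound over the $e^{O(m\sqrt P)}$ choices of $x$ and $\mu$.

For (iii), suppose $p=x(\mu)>0$. Let $x'$ consist of the $\lfloor\sqrt P\rfloor$ entries of $x$ of largest modulus, which include $p$, with $p$ replaced by $\lceil p/2\rceil$. Let $x''$ consist of the remaining entries. Then $\|x''\|_2^2\le\|x\|_1^2/\lfloor\sqrt P\rfloor$, and $x''\ne0$ forces $p\ge\eta\sqrt P$. By the norm bound, all but $o(N)$ agents have $|\xi_i\cdot x''|\le\lfloor p/2\rfloor$. For each of them, the lowest possible action at $x$ is at least that at $x'$. Hence by (ii) and Eqs.~(\ref{mean}) and (\ref{Y}),
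\[
A_{\min}(x,\mu)\ge A_{\min}(x',\mu)-o(N)\ge(\eta/4-o(1))N.
\]

For (iv), part (i) bounds the number of $\mu$ with $|A_D(x,\mu)|>\gamma N/2$ by $4C(1+\alpha)/\gamma^2$. Choose $s$ so that this is at most $\gamma s$. For fixed $x$ with $\|x\|_0\ge k$, the probability that more than $\gamma N/4$ agents have $|\xi_i\cdot x|\le2s$ is at most $2^N[(4s+1)/\sqrt k]^{\gamma N/4}$. There are at most $2^{(\Lambda+2)\alpha N}$ vectors $x$, so for a large constant $k$ this whp happens for none of them. All other agents use the same strategy at $x$ and at $x'$, so $A_D$ changes by at most $\gamma N/2$.
\end{proof}

\section{The Time Horizon Minority Game (THMG) as a walk}

With real histories, $\mu_t$ consists of the last $m$ outcomes. The game then walks on the de Bruijn graph, whose $2P$ edges are the pairs $(\mu,b)$, and takes the edge $e_t=(\mu_t,b_t)$ at step $t$. Every history has two incoming and two outgoing edges. Let $n_t(e)$ count the occurrences of $e$ among $e_{t-\tau},\dots,e_{t-1}$, and let $\bn_t(e)$ count those among $e_{t-\tau},\dots,e_t$. The scores at step $t$ are given by
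\begin{equation}
x_t(\mu)=n_t(\mu,+)-n_t(\mu,-).
\end{equation}
The imbalance of any path, or of any function on edges, is defined in the same way. We take the last $\tau+1$ edges as the state. The game is a finite Markov chain, so time averages exist almost surely. Write
\begin{equation}
\tau=2P\lambda-d,\qquad \lambda\ge1,\quad 1\le d\le2P.
\end{equation}
The \emph{trap} $\trap$ is the set of states in which no edge occurs more than $\lambda$ times. It contains any $\tau+1$ consecutive edges of a repeated Eulerian circuit.

Call step $t$ a \emph{tie} if $x_t(\mu_t)=0$. Call it \emph{greedy} if $b_tx_t(\mu_t)\le0$, so that it takes a least-used exit. The basic observation is that greedy steps cannot raise the largest edge count.

\begin{lemma}\label{mono}
Suppose step $t$ is greedy, and let $f,f'$ be the edges entering $\mu_t$. Then
\begin{equation}
\bn_{t-1}(f)+\bn_{t-1}(f')\ \ge\ 2\bn_t(e_t)-\mathbf 1[\text{step $t$ is a tie}]. \label{key}
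\end{equation}
In particular $\max_e\bn_t(e)\le\max_e\bn_{t-1}(e)$. If the step is not a tie, the larger of the two outgoing counts at $\mu_t$ does not increase either.
\end{lemma}

\begin{proof}
Let $e'$ be the other exit from $\mu_t$. Every departure follows an arrival one step earlier, so the left side equals $\bn_t(e_t)+\bn_t(e')$. At a tie $\bn_t(e')=\bn_t(e_t)-1$. Otherwise $\bn_t(e_t)\le\bn_t(e')\le\bn_{t-1}(e')$. The counts are integers, and only that of $e_t$ can increase.
\end{proof}

We need some geometry of the graph. A \emph{unit flow} from $v$ to $w$ is an integer function on edges whose net outflow is $\mathbf 1_v-\mathbf 1_w$. The edge counts of a path are an example.

\begin{lemma}\label{geo}
(a) At least $2|U|(P-|U|)/(mP)$ edges leave any set $U\subseteq V$, and equally many enter it. A path with at most $P/2$ edges and imbalance $y$ departs from at most $m(\|y\|_0+1)$ distinct histories.

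(b) Consider a unit flow with total $\ell$ and imbalance $y$, and let $q(\mu)$ be its sum over the two exits from $\mu$. The flow is determined by $\ell$, $y$ and its endpoints, and $|q(\mu)-\ell/P|\le m(\|y\|_\infty+1)$. If $\|y\|_0\le k$ and $P\ge16(k+1)$, then
\begin{equation}
\mathrm{dist}(\ell,2P\mathbb Z)\le32(k+1)(\|y\|_1+2). \label{arith}
\end{equation}
\end{lemma}

\begin{proof}
(a) Each ordered pair of histories is joined by one path of length $m$, and these paths use each edge $mP/2$ times. This gives the first claim. Now let $U$ be the set of histories from which the given path departs. An edge leaving $U$ is either the last edge of the path or is unused. In the latter case its source has $y\ne0$ and has no other unused exit. So $|U|/m\le\|y\|_0+1$.

(b) Let $G$ average a function over the two predecessors of a history. Flow conservation reads $q=Gq+g$, where $g$ is determined by $y$ and the endpoints, with
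\[
\|g\|_\infty\le\|y\|_\infty+1,\qquad \|g\|_1\le\|y\|_1+2,\qquad \|g\|_0\le2\|y\|_0+2.
\]
Since $G^m$ averages over all of $V$, we get $q=\ell/P+\sum_{j<m}G^jg$. The first two claims follow.

For $j\le m$, the function $G^j\mathbf 1_v$ equals $2^{-j}$ on the $2^j$ histories that lie $j$ steps after $v$, and vanishes elsewhere. Choose $r$ with $8(k+1)\le2^r<16(k+1)$. At most $P/4$ histories lie fewer than $m-r$ steps after the support of $g$. Pick $\mu$ outside these with $y(\mu)=0$. Then $q(\mu)$ is even and $|q(\mu)-\ell/P|\le2^{r+1}\|g\|_1/P$.
\end{proof}

Finally, call a word \emph{$J$-periodic} if it has a period at most $J$. The theorem of Fine and Wilf \cite{fw} says that a word with periods $p,p'$ and length at least $p+p'$ has period $\gcd(p,p')$. Hence a $J$-periodic word of length $\ell\ge2J$ stays $J$-periodic for exactly one choice of next letter, the \emph{continuing} letter. After the other, \emph{breaking}, letter the last $2J+1$ letters are not $J$-periodic. It then takes more than $\ell-2J$ steps until the last $\ell$ letters are $J$-periodic again.

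For $m\ge2J$, the $J$-periodic histories number at most $2^{J+1}$. With their continuing edges they form disjoint cycles, and these are the only cycles of length at most $J$.

\section{Results}

\subsection{Volatility in the trap}

\begin{theorem}\label{vol}
Fix $d\ge1$ and $0\le\delta<1/(2d)$. Let $m\to\infty$ with $m=o(N)$ and $R\le\delta N$. Whp, simultaneously for all $\lambda\ge1$, the game with real histories and $\tau=2P\lambda-d$ cannot leave $\trap$, and almost every run that enters $\trap$ has $\sigma=(c_d+o(1))N$.
\end{theorem}

\begin{proof}
In $\trap$, say that the edge $e$ carries $h_t(e)=\lambda-n_t(e)\ge0$ \emph{holes}. There are $d$ holes in total, so $\|x_t\|_1\le d$. There are at most $(2P+1)^d$ such vectors. By Eq.~(\ref{hoef}), whp all their attendances are within $o(N)$ of the means. By Eqs.~(\ref{mean}) and (\ref{Y}), if $x_t(\mu_t)\ne0$ then $A_t$ has the same sign and $|A_t|\ge N/(2d)-o(N)>R$. So every step is greedy, and Lemma~\ref{mono} shows that the game stays in $\trap$. In particular $e_t$ always carries a hole.

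The holes form a nonnegative unit flow from $\mu_t$ to $\mu_{t-\tau}$. They therefore decompose into a simple path and some \emph{short cycles}, meaning cycles of length at most $d$. Call $t$ \emph{ordinary} if no short cycle can be reached from $\mu_t$ within $d$ steps. This excludes at most $4^{d+1}$ histories, each visited at most $2\lambda$ times in any $\tau$ steps. So all but a fraction $O(1/P)$ of times are ordinary. At such a time the simple path is nonempty and avoids the short cycles, and no edge entering a short cycle from outside carries a hole.

Let $t$ be ordinary and at least $\tau$ steps after entry into $\trap$. We claim that each short cycle $C$ occurs at most once in the decomposition. The edges entering $C$ have count $\lambda$, so there is a last time $t'\in(t-\tau,t)$ with $\mu_{t'}\in C$. The edge $e_{t'}$ is breaking and carries a hole. It lies on no short cycle, so it begins the simple path at time $t'$ and carries exactly one hole. Since the step is greedy, the continuing edge $e$ from $\mu_{t'}$ has $h_{t'}(e)\le1$. Also $\mu_{t'-\tau}\notin C$, because a path of length at most $d$ cannot return to $C$ after a break.

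Suppose that $\mu_{j-\tau}\in C$ for some $t'<j<t$. Then at time $j$ an edge entering $C$ carries a hole. Filling it would bring the game to $C$, so it is still there at time $t$, which is impossible. Hence no occurrence of $e$ leaves the window between $t'$ and $t$, and $h_t(e)\le1$. This proves the claim.

At ordinary times the $d$ holes thus have distinct sources, one of which is $\mu_t$. Equation~(\ref{binom}) gives $A_D=-b_tc_dN+o(N)$. The outcomes in any window sum to at most $d$ in modulus, so the time average of $b_t$ is $O(1/P)$. The theorem follows.
\end{proof}

When $d=1$ the only hole is the edge that has just left the window, so $e_t=e_{t-\tau-1}$. These are the cycles of Ref.~\cite{hjj}, known in combinatorics as multi de Bruijn sequences \cite{tesler}.

\subsection{Attraction from every state}

\begin{theorem}\label{main}
Fix $\alpha>0$, $\lambda\ge1$, $d\ge1$ and $0<\delta<1/(2d)$. Let $m\to\infty$ with $P\le\alpha N$ and $R/N\to\delta$. Whp the game with real histories and $\tau=2P\lambda-d$ enters $\trap$ almost surely from every initial state. Consequently $\sigma=(c_d+o(1))N$ for almost every run.
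\end{theorem}

The chain is finite, so it suffices to find a sequence of possible outcomes leading from any state to $\trap$. The noise traders cannot overrule a large crowd. When $\|x\|_0$ stays small we will therefore use Lemma~\ref{mono}. When it is large most steps are free, and we will use them to erase the dependence of the window on the disorder.

\begin{proof}
Choose $\gamma<\min(\delta/2,1/6)$ so small that the binary entropy $\theta$ of $3\gamma$ satisfies
\begin{equation}
\theta<1/40,\qquad 3\theta\lambda\alpha<\delta^2/64. \label{theta}
\end{equation}
A Hamming ball of radius $3\gamma\ell$ in $\{\pm\}^\ell$ has at most $2^{\theta\ell}$ points. Take $s,k$ from Lemma~\ref{dis} with $\Lambda=2\lambda$, and use that lemma with $\eta=1/(10s\lambda)$. Let $K\ge s$ be a large constant, to be fixed in Step 3. Put $J=K+1$ and $\ell_0=\lfloor m/4\rfloor$. A \emph{launch state} is one in which $\|x\|_0\ge K$ and the last $\lfloor m/2\rfloor$ outcomes are not $s$-periodic.

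\medskip\noindent\emph{Step 1: every state leads to $\trap$ or to a launch state.}
Start from a state from which no launch state can be reached. Call a history \emph{special} if its last $\ell_0$ letters are $J$-periodic, and call its breaking edge special too. There are $O(P^{3/4})$ special histories. A path of $m$ edges contains at most five special edges.

We first show that free steps occur only at special histories. Suppose a step at a non-special $\mu$ is free. Extend each of its outcomes to a possible sequence of $J$ steps. The histories on the two branches are all distinct apart from their common start. Indeed, at equal depths they differ in the branching letter, and a coincidence at unequal depths would make the last $m-J$ letters of $\mu$ $J$-periodic. The same edges leave the window on both branches, so the final imbalances differ in at least $2(J-1)$ entries. One of them has $\|x\|_0\ge K$. Its last $\lfloor m/2\rfloor$ outcomes contain the last $\ell_0$ letters of $\mu$, so it gives a launch state, a contradiction.

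Now follow a deterministic policy. Prefer the greedy outcome; at a tie prefer the special edge if there is one, and $+$ otherwise. Take the preferred outcome whenever it is possible. This leads to a periodic orbit. We claim that $\|x\|_0=O(m^2)$ throughout the orbit.

Call a maximal interval of times at which the last $\lfloor m/2\rfloor$ outcomes are $s$-periodic a \emph{spell}. Outside spells $\|x\|_0<K$. After $m$ steps of a spell the game is going round a cycle of length at most $s$. The breaking edge of any history on this cycle has count at most $\tau/(m-2s)+1$. So after $P/4$ steps the continuing edge would lead it by at least $P/(5s)\ge\eta\|x\|_1$. By Lemma~\ref{dis}(iii), the policy would then break and end the spell.

Consider the interval from just before a spell to just after it. It has fewer than $P/2$ steps, the game visits $O(m)$ histories, and $\|x\|_0<K$ at both ends. The path that leaves the window in this interval therefore has an imbalance with $O(m)$ nonzero entries. By Lemma~\ref{geo}(a) it departs from $O(m^2)$ histories. This proves the claim.

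By Lemma~\ref{dis}(ii) and Eq.~(\ref{poss}), greedy outcomes are always possible on the orbit. Thus all its steps are greedy. Its ties are free, so they occur only at special histories, where the special edge is taken.

Let $\kappa$ be the largest value of $\bn_t(e)$ on the orbit, and let $E^*$ be the set of edges that attain it. Each such edge attains $\kappa$ at a step at which it is traversed. By Eq.~(\ref{key}), every edge of $E^*$ is preceded by at least one edge of $E^*$, and a non-special edge of $E^*$ is preceded by two. Trace paths backwards for $m$ steps from a fixed edge of $E^*$. Along any branch there are two choices at all but at most five steps, so there are at least $2^{m-5}$ paths. They start at distinct histories. The set $U$ of sources of $E^*$ thus has $|U|\ge P/32$. Every edge entering $U$ from outside ends at a special history, so Lemma~\ref{geo}(a) gives
\[
P-|U|=O(mP^{3/4}).
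\]

At a non-special history of $U$ there are no ties. By Lemma~\ref{mono} and periodicity, its larger outgoing count is constantly $\kappa$. At any given time all but $O(m^2)$ histories have equal outgoing counts. Hence
\[
2P\lambda\ge\tau+1\ge2\kappa(P-o(P)).
\]
For large $m$ this forces $\kappa\le\lambda$, so the orbit lies in $\trap$.

\medskip\noindent\emph{Step 2: a plan starting from a launch state.}
Reset the clock to zero. Put $M=\tau+m$ and $Q=\lfloor P^{1/8}\rfloor$, and let $u_0,\dots,u_{2M-1}$ be auxiliary independent fair signs. We plan the outcomes in three stages.
\begin{enumerate}
\item[I.] For $0\le t<M$, take $u_t$ if the step is free, and the only possible outcome otherwise. There is one exception. At the first free step of each interval $[j\ell_0,(j+1)\ell_0)$, if the last $2s$ outcomes are $s$-periodic, take the breaking letter.
\item[II.] For $M\le t<2M$, take $u_t$.
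\item[III.] Take the $m$ letters of $v=(-,+,\dots,+)$. Then follow a fixed Eulerian circuit from $v$, repeated as necessary, for $\tau+1$ steps.
\end{enumerate}
The plan ends in $\trap$, and Stage I is possible by construction. We will show that Stages II and III are possible for some $u$. In Steps 2 and 3 all probabilities refer to $u$, and all bounds are uniform in the launch state.

Let $T$ be the first time $t\le M$ with $\|x_t\|_0<k$, or $T=\infty$ if there is none. No history up to time $\min(T,M)$ is $s$-periodic. For $t\le m/2$ this follows from the launch condition. For larger $t$, choose $j\ge0$ with $j\ell_0+s\le t\le j\ell_0+m-2s$. By induction the histories in $[j\ell_0,j\ell_0+s)$ are not $s$-periodic, and hence are distinct. By Lemma~\ref{dis}(iv) one of these steps is free. The $2s+1$ outcomes ending with the first such step are not $s$-periodic, and they are contained in $\mu_t$.

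Consider any $\ell\ge s$ consecutive steps before $\min(T,2M)$. Those in Stage I can be cut into at most $2\ell/s$ pieces of length at most $s$. By Lemma~\ref{dis}(iv), each piece has at most $\gamma s$ steps that are not free. The exception in Stage I applies at most $\ell/\ell_0+2\le\gamma\ell$ times. Hence
\begin{equation}
b_t\ne u_t\quad\text{at no more than $3\gamma\ell$ of these steps}. \label{err}
\end{equation}
Consequently, if $s\le\ell\le t\le2M$ and the word $w$ is determined by $u_0,\dots,u_{t-\ell-1}$, then
\begin{equation}
\Pr\big(T\ge t,\ b_{t-\ell}\cdots b_{t-1}=w\ \big|\ u_0,\dots,u_{t-\ell-1}\big)\le2^{-(1-\theta)\ell}. \label{hit}
\end{equation}

\medskip\noindent\emph{Step 3: the mean attendance does not obstruct the plan.}
Since $\|x\|_0$ changes by at most two per step, $T\ge t_1:=\lfloor(K-k)/2\rfloor$. Fix $t\in[t_1,2M]$ and put $L=\min(t,Q)$. Write $x_t$ as $y$ plus the imbalance of the last $L$ steps, so that $y$ is known at time $t-L$. If $\|y\|_0\ge2L$, then $\|x_t\|_0\ge L$.

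Otherwise call one of these $L$ steps \emph{stale} if its history lies in the support of $y$ or has already occurred among them. Counting the histories that occur once and lie outside that support gives
\[
\|x_t\|_0\ge L-2\,\#\{\text{stale steps}\}.
\]
Step $t-L+j$ is stale only if the preceding $\ell=\min(j,m)$ outcomes form one of at most $3L$ words, all known before these outcomes are generated. This includes repetitions, because $\mu_i=\mu_{i-p}$ determines each of the last $m$ outcomes from the one $p$ steps earlier. We can therefore apply Eq.~(\ref{hit}) on the event $T\ge t$.
\begin{itemize}
\item If $t\le12m$, the probability of a stale step with $j\ge t/4$ is at most $3t^22^{-(1-\theta)\min(t/4,m)}$. If there is none, at most $t/4+1$ steps are stale.
\item If $t>12m$, the probability of two stale steps, both with $j\ge m$ and at least $m$ apart, is at most $9Q^4P^{-2(1-\theta)}=O(P^{-7/5})$. If there is no such pair, at most $2m$ steps are stale.
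\end{itemize}
Choose $K$ so that $t_1\ge\max(3k,4s,12)$ and $\sum_{t\ge t_1}3t^22^{-(1-\theta)t/4}<1/5$. For large $m$, with probability at least $3/4$,
\[
\|x_t\|_0\ge\min(t,Q)/3\qquad\text{for all }t_1\le t\le\min(T,2M).
\]
On this event $T=\infty$, and we work on it from now on.

By Eq.~(\ref{err}), a visit to $\mu$ at a time $t\in[m,2M]$ requires $u_{t-m}\cdots u_{t-1}$ to lie within distance $3\gamma m$ of $\mu$. These events have probability at most $P^{\theta-1}$, and are independent for times in one residue class modulo $m$. By Chernoff's bound, outside an event of probability $o(1)$, no history is visited more than $P^{2\theta}$ times during $[m,2M]$. Thus $\|x\|_\infty=O(P^{1/20})$ throughout Stages II and III. In Stage II and the first $m$ steps of Stage III we also have $\|x\|_0\ge Q/4$. Equation~(\ref{small}) gives $|\E A_D|=o(N)$ there. Here $\E A_D$ denotes the function of $(x,\mu)$ in Eqs.~(\ref{mean}) and (\ref{mean0}).

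It remains to treat the circuit. Let $\nu_j$ be the history $j$ steps before the circuit begins. It consists of $\min(j,m)$ letters of $u$, followed by the first $m-j$ letters of $v$ if $j<m$. Let $w_j$ be the history $j$ steps before $v$ on the circuit itself. Consider the step at which $r$ edges from before the circuit remain in the window, where $0\le r\le\tau$. The current history is $w_{r+d}$, and $x=y_r+z$. Here $y_r$ comes from $\nu_1,\dots,\nu_r$, and $z$ is the imbalance of the circuit so far. The vector $z$ has entries $0,\pm1$ and is supported on $w_1,\dots,w_{r+d}$. The planned outcome $b$ satisfies $b\,z(w_{r+d})\le0$. There are three cases.
\begin{itemize}
\item Suppose $r+d<m$. For $j<m$, both $\nu_j$ and $w_j$ end in exactly $m-j-1$ plus signs. So $y_r(w_{r+d})=0$, the step is greedy, and $b\,\E A_D\le0$.
\item Suppose $m-d\le r\le Q$. Except with probability $O(Q^2P^{-1/3})=o(1)$, the histories $\nu_1,\dots,\nu_Q$ are distinct, and those with $j\ge m/3$ avoid $w_1,\dots,w_{Q+d}$. Then $\|x\|_\infty\le2$ and $\|x\|_0\ge m/2$ for all such $r$, so $|\E A_D|=o(N)$.
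\item Suppose $r>Q$. Reveal $u$ from right to left, and apply the stale-step count to $\nu_{r-Q+1},\dots,\nu_r$ with $y=y_{r-Q}+z$. The new letters are exactly fair, so $\|x\|_0\ge Q/3$ except with probability $O(P^{-7/5})$. A union bound over $r$ again gives $|\E A_D|=o(N)$.
\end{itemize}
In summary, with probability at least $2/3$ we have $T=\infty$ and $b\,\E A_D\le o(N)$ at every step of Stages II and III.

\medskip\noindent\emph{Step 4: neither does the disorder.}
Call $u$ \emph{sound} if the following holds. Whenever a word within distance $3\gamma M$ of $u_0\cdots u_{M-1}$ is followed by Stages II and III, we have $|A_D-\E A_D|\le\delta N/4$ at every step of those stages. A word of length $M$ determines both $x$ and $\mu$, so soundness does not refer to the launch state. For fixed $u$, Eq.~(\ref{hoef}) bounds the probability over the disorder that $u$ is unsound by
\[
2^{\theta M}\cdot3M\cdot2e^{-\delta^2N/32}.
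\]
This tends to zero by Eq.~(\ref{theta}), since $M\le3\lambda\alpha N$. By Markov's inequality, whp at least nine tenths of all $u$ are sound.

For every launch state, some sound $u$ therefore satisfies the conclusion of Step 3. By Eq.~(\ref{err}), its Stage I is one of the words just considered. So $bA_D\le\delta N/4+o(N)<R$ throughout Stages II and III, and the whole plan is possible. The value of $\sigma$ follows from Theorem~\ref{vol}.
\end{proof}

\subsection{Attraction without noise traders}

In Ref.~\cite{hjj} a run with $\tau=1599$ locked about forty steps after the window had filled. The next result shows that, in a crowded game, this delay is bounded in probability uniformly in $\tau$. Starting from zero scores means that the window contains only the steps $0,\dots,t-1$ while $t\le\tau$.

\begin{theorem}\label{crowd}
There is an absolute constant $C_0$ with the following property. Let $R=0$, $m\ge1$ and $N\ge C_0P^2$. With probability at least $1-e^{-N/(C_0P)}$ over the disorder, for all $\tau\ge1$ and $0\le j\le\tau$, the game with real histories started from zero scores satisfies
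\begin{equation}
\Pr(\trap\text{ is not visited by time }\tau+1+j)\le Be^{-\beta j}.
\end{equation}
Here $B,\beta>0$ depend only on $m$ and $N$.
\end{theorem}

\begin{proof}
For $\|x\|_\infty\le3$ we have $\Pr(Y=0)\ge c/(3\sqrt P)$. Apply Eqs.~(\ref{mean})--(\ref{hoef}) and a union bound over the $7^PP$ pairs $(x,\mu)$. With the stated probability, all steps with $\|x\|_\infty\le3$ are greedy, and at their ties each outcome has probability at least $2^{-N}$.

Let the \emph{height} $S_t$ be the imbalance of steps $0,\dots,t-1$, with $S_t=0$ for $t\le0$. Then $x_t=S_t-S_{t-\tau}$. A greedy step moves $S_t(\mu_t)$ towards $S_{t-\tau}(\mu_t)$, or either way if they agree. By induction $\|S_t\|_\infty\le1$ for $t\le\tau+1$, and $\|S_t\|_\infty\le2$ for $t\le2\tau+2$.

Introduce a chain of two walkers, each with a position and a height vector. The \emph{tail} starts at $(\mu_0,0)$. The \emph{head} starts at one of the at most $3^PP$ possible values of $(\mu_{\tau+1},S_{\tau+1})$. In each round the tail makes one step of the game with $x$ equal to its own height. The head then makes one step with $x$ equal to the difference of heights. The height bounds $1$ and $2$ persist.

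Let $D$ be the head's edge counts since time zero, minus the tail's, minus $\lambda$. This is a unit flow from tail to head with total $1-d$. By Lemma~\ref{geo}(b), it is determined by $d$ and the state of the pair. In the true game, the state at time $\tau+1+j$ lies in $\trap$ exactly when $D\le0$ after $j$ rounds.

The true probability of a given starting state for the head, together with $j$ given rounds, is at most the probability of those rounds in the pair chain. Indeed the two differ only by the conditional probability of that starting state. It thus suffices to show that from any state of the pair, some choice of tie-breaks gives $D\le0$ within $O(mP)$ rounds.

For each history choose a box, $\{0,1\}$ or $\{-1,0\}$, containing the tail's height there. Break all ties so as to stay in the box. The tail then alternates within each box, and so does the head after at most two visits. By Lemma~\ref{geo}(b), after $O(mP)$ rounds both have left every history at least three times. From then on $|D(\mu,+)-D(\mu,-)|\le1$, and hence $\|D\|_1=O(mP)$.

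Both are now Eulerian (rotor) walkers, and we adapt the last-exit argument familiar from that theory \cite{rotor}. Let $U_+$ and $U_-$ be the disjoint sets of histories having an exit with $D>0$ and $D<0$ respectively. At $\mu\in U_+$, the head's last exit and the tail's next exit both have $D>0$. This is clear if the two values of $D$ agree. If, say, $D(\mu,+)>D(\mu,-)$, then the head is at the top of the box and the tail at the bottom, so both exits are $(\mu,+)$. Likewise at $\mu\in U_-$, the tail's last exit and the head's next exit have $D<0$.

Suppose $U_+\ne\emptyset$. Then $U_-\ne\emptyset$ too, because $D$ has total $1-d\le0$. We have $D\ge0$ on edges leaving $U_+$ and $D\le0$ on edges entering it, so
\[
\mathbf 1[\text{tail}\in U_+]-\mathbf 1[\text{head}\in U_+]\ \ge\sum_{e\text{ leaving }U_+}D(e)\ \ge\ 0.
\]
Following the last exits of a walker always leads to its present position. So either the head is in $U_+$ or the sum is positive. In both cases the tail is in $U_+$. Symmetrically, the head is in $U_-$. The next round therefore reduces $\sum_e\max(D(e),0)$ by one, and $D\le0$ after $O(mP)$ further rounds.
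\end{proof}

Together with Theorem~\ref{vol}, this gives Eq.~(\ref{cd}) for the unmodified game started from zero scores. More precisely, for fixed $d$, large $m$, $N\ge C_0P^2$ and typical disorder, a run has $\sigma=(c_d+o(1))N$ with probability tending to one as $\lambda\to\infty$.

\subsection{Other horizons and random histories}

\begin{theorem}\label{off}
Fix $\alpha,\Lambda,\varepsilon>0$ and let $m\to\infty$ with $P\le\alpha N$. Whp the following hold almost surely, for every even $R\ge0$ and every initial state.
\begin{enumerate}
\item[(a)] With real histories, $\sigma=o(N)$ uniformly over horizons $\tau\le\Lambda P$ such that $\mathrm{dist}(\tau,2P\mathbb Z)\ge\varepsilon P$.
\item[(b)] With independent uniform histories, $\sigma^2\le N+CN(1+N/P)$ for every $\tau$.
\end{enumerate}
\end{theorem}

\begin{proof}
In (b), $\mu_t$ is uniform and independent of $x_t$. The bound follows from Lemma~\ref{dis}(i) and the strong law for martingales.

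For (a), note that $\tau\ge\varepsilon P$. We first show that, for fixed $J$, each $J$-periodic history $\mu$ has long-run frequency $o(1)$. Fix $\eta>0$. Call a visit to $\mu$ \emph{heavy} if the count of its continuing edge exceeds that of its breaking edge by at least $\eta\tau$. By Lemma~\ref{dis}(iii) and the symmetry of $\zeta_t$, a heavy visit ends in a break with probability at least $1/2$. Breaks are more than $m-2J$ steps apart, so heavy visits have frequency at most $2/(m-2J)$. Any other visit has at most $\eta\tau+2\tau/(m-2J)+2$ visits to $\mu$ in its window. Such visits have frequency at most $\eta+o(1)$, and $\eta$ is arbitrary.

Now fix $\gamma>0$ and take $s,k$ from Lemma~\ref{dis}. If $\|x_t\|_0\le k$, then Eq.~(\ref{arith}) shows that some history occurs at least $\varepsilon'P$ times in the window, where $\varepsilon'=\varepsilon/[40(k+1)^2]$. Choose $J\ge s$ with $\Lambda/J<\varepsilon'/2$. A history that is not $J$-periodic occurs at most $\tau/J+1$ times, so this history is $J$-periodic. By the previous paragraph and Markov's inequality, times with $\|x_t\|_0\le k$ have frequency $o(1)$.

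Cut time into blocks of length $s$. All but a fraction $o(1)$ of them start with $\|x\|_0\ge k$ and contain no $J$-periodic history, so that their histories are distinct. By Lemma~\ref{dis}(iv), the time average of $A_D^2$ is at most $(\gamma^2+\gamma+o(1))N^2$. Since $\gamma$ is arbitrary, (a) follows.
\end{proof}

\section{Conclusion}

We have shown that the resonances seen in small simulations of the THMG persist in the thermodynamic limit. Their origin is that the largest edge count in the window cannot increase while the crowd enforces the least-used exit. At $\tau=2P\lambda-d$ this confines the scores to $d$ moving holes, which for fixed $d$ and large $m$ produce the volatility $c_dN$. With a small positive fraction of noise traders and fixed $\lambda$, every initial state leads to this herding state at every $\alpha$. The self-averaging of the volatility assumed in Ref.~\cite{hjj} then holds to leading order, as does its independence of $\lambda$. Random histories destroy the effect, and so does a detuning of order $P$ when $\tau=O(P)$.

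Three questions remain open. We have not proved attraction without noise traders at fixed $\alpha$, although the trap exists there. Theorem~\ref{main} concerns the limit $t\to\infty$ and gives no useful bound on the entry time, which may be extremely long. Finally, we have not determined the volatility for horizons at or just above a multiple of $2P$, or in the general range $1\ll d\ll P$.

\end{document}
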